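# FROM GAP TRANSPORT TO ONE-POINT COMPARISON: A SHORT CONVERGENCE PROOF FOR PREDICTIVE BI-LEVEL TRACKING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Single-loop bi-level methods move the upper variable before the lower problem is solved, so their analysis must control a lower-level gap whose reference value keeps changing. For SUPRO, a safeguarded predictive method, Anonymous (2027) proves an $O(T^{-1})$ joint stationarity bound under a Polyak–Łojasiewicz (PL) condition. That proof uses a gradient flow, a Danskin-type lemma, integration of a regularized square root of the gap, and a Lyapunov function. We give a proof that needs none of these. The difference of two lower-level gap functions is Lipschitz, and the PL inequality bounds it at a single nearest minimizer. This controls the change of the gap with the optimal constant, and the theorem follows by combining two sums. The proof is self-contained, covers the entire original parameter range, and halves the terms due to the initial gap and the safeguard tolerances.

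## 1 INTRODUCTION

Many learning problems choose one variable by looking at the outcome of training another. Bi-Level Optimization (BLO) expresses this dependence as

$$\min_{x,y}\;F(x,y)\qquad\text{s.t.}\qquad y\in\mathcal S(x):=\arg\min_z f(x,z). \tag{1}$$

Value-function methods penalize the lower-level optimality gap, and they need an approximate lower-level minimizer to estimate the penalty gradient. Nested methods compute this response in an inner loop (Shen & Chen, 2023). Single-loop methods carry it from one iteration to the next. SUPRO, introduced by Anonymous (2027), hereafter *the source paper*, is of the second kind. Its main result, Theorem 4.4, bounds the penalty gradient and the lower-level residual together, whatever the quality of its learned predictor.

The difficult step is to bound how much the gap grows when $x$ moves. The source paper first derives quadratic growth from a convergent gradient flow. It then proves a formula for the gradient of the value function. With that formula it differentiates a regularized square root of the gap, integrates along the upper step, and removes the regularization. The resulting transport bound enters a Lyapunov argument, which is closed with a virtual terminal response. This suggests a question: can the old and new gaps be compared directly, with no loss in the constants?

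We show that they can, by evaluating both at one minimizer of the old problem. The paper makes three contributions:

- We prove a one-point comparison lemma that yields both the gradient-error bound and the gap-growth bound (Lemma A.2). It does not follow the lower-level solutions along the upper step.
- We deduce the joint convergence theorem from two summed inequalities, with a wider stepsize range and a bound at least as tight as the original (Theorem 4.4).
- We recover the companion prediction-adaptive bound with its original constants (Theorem 4.2), so neither of the source paper's two principal guarantees needs a gradient flow.

## 2 RELATED WORKS

**Bi-Level and Minimax Analysis under PL.** The closest work is the source paper, which contains the only earlier proof of Theorem 4.4 known to us. Its tools have counterparts in minimax optimization. Nouiehed et al. (2019) establish smoothness of the value function under PL, and Yang et al. (2022) analyze alternating descent–ascent with a potential that adds the inner gap to the outer objective. We keep the source paper's constants, its polarization step in the descent inequality, and its two-candidate recursion for Theorem 4.2. Summing the tracking recursion separately is a familiar device in the strongly concave or strongly convex case (Lin et al., 2020; Ji et al., 2021).

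**Error Bounds.** Contraction of the gap under gradient descent goes back to Polyak (1963). Karimi et al. (2016) derive quadratic growth from PL by a gradient flow. An alternative uses the variational principle of Ekeland (1974) to turn a lower bound on the slope into a distance bound (Azé & Corvellec, 2004; Drusvyatskiy et al., 2015). Liao et al. (2024) apply this to the square root of the gap. Our Lemma A.1 is that known argument, written out as a single finite-dimensional minimization.

**Perturbation Analysis.** Combining quadratic growth with a Lipschitz difference of objectives is a classical way to prove stability of minimizers (Bonnans & Shapiro, 2000, Section 4.4). Applying PL for the new objective at an old minimizer appears in Eq. (48) of the source paper, where it serves to differentiate the value function. Our observation is that these two ideas already give the sharp transport bound at an arbitrary response.

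## 3 THE METHOD UNDER ANALYSIS

### 3.1 VALUE GAP AND PENALTY

All norms are Euclidean. Fix $\lambda>0$ and put

$$v(x):=\min_z f(x,z),\qquad G(x,z):=f(x,z)-v(x),\qquad P_\lambda:=F+\lambda G. \tag{2}$$

SUPRO maintains a pair $w_t=(x_t,y_t)$ and an auxiliary response $\xi_t$, starting from $(w_0,\xi_0)$ with $w_1=w_0$. Its tracking error is $\Delta_t:=G(x_t,\xi_t)$.

### 3.2 SAFEGUARDED SELECTION AND BI-LEVEL UPDATES

Write $\mathsf{GD}^K_{x,\eta}(z)$ for the result of $K$ gradient steps of size $\eta$ on $f(x,\cdot)$ from $z$. Given a predicted displacement $p_t$, the method forms a reactive candidate and a predictor-corrected candidate,

$$\xi_t^b=\mathsf{GD}^{K_b}_{x_t,\eta_b}(\xi_{t-1}),\qquad \xi_t^c=\mathsf{GD}^{K_c}_{x_t,\eta_c}(\xi_{t-1}+p_t). \tag{3}$$

Its acceptance rule enforces

$$f(x_t,\xi_t)\le\min\{f(x_t,\xi_t^b),\,f(x_t,\xi_t^c)\}+\epsilon_t,\qquad \epsilon_t\ge0. \tag{4}$$

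With outer stepsize $\alpha>0$ and mixing cap $\nu:=\nu_{\max}\in[0,1)$, the outer updates satisfy

$$x_{t+1}=x_t-\alpha\big[\nabla_xF(w_t)+\lambda\nabla_xf(w_t)-\lambda\nabla_xf(x_t,\xi_t)\big], \tag{5}$$

$$y_{t+1}=y_t-\alpha\nabla_yP_\lambda(w_t)+m_t,\qquad \|m_t\|\le\nu\alpha\|\nabla_yP_\lambda(w_t)\|. \tag{6}$$

These are the properties recorded in Eqs. (9), (16) and (18)–(20) of the source paper. The results below hold for every sequence satisfying (3)–(6), and hence for every predictor and training rule.

## 4 NON-ASYMPTOTIC THEORY BY ONE-POINT COMPARISON

The assumptions and theorems carry the same numbers as in the source paper.

**Assumption 4.1 (Lower-level geometry).** The upper iterates lie in an open convex set $\mathcal X$, and $f$ is continuously differentiable on $\mathcal X\times\mathbb R^{d_y}$. There are constants $0<\mu\le L_z$ such that, for each $x\in\mathcal X$, the function $f(x,\cdot)$ is $L_z$-smooth, attains its minimum, and satisfies

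$$\|\nabla_zf(x,z)\|^2\ge2\mu\,G(x,z)\qquad\text{for all }z\in\mathbb R^{d_y}. \tag{7}$$

**Prediction-adaptive tracking.** For $j\in\{b,c\}$, fix $\eta_j\in(0,1/L_z]$, $K_j\ge1$ and $\theta_j>0$, and set

$$q_j=\big[1-2\mu\eta_j(1-L_z\eta_j/2)\big]^{K_j},\qquad \rho_j=\frac{q_jL_z}{\mu}(1+\theta_j),\qquad c_j=\frac{q_jL_z}{2}(1+\theta_j^{-1}).$$

Let $z_t^\star$ be any point of $\mathcal S(x_t)$ nearest to $\xi_t$, and let $d_t^\star=z_t^\star-z_{t-1}^\star$. Define

$$V_T=\sum_{t=1}^T\|d_t^\star\|^2,\qquad E_T=\sum_{t=1}^T\|p_t-d_t^\star\|^2,\qquad \mathcal E_T=\sum_{t=1}^T\epsilon_t.$$

**Theorem 4.2 (Response tracking).** *Let Assumption 4.1 hold, and let $\bar\rho:=\max\{\rho_b,\rho_c\}<1$. For all $T\ge1$,*

$$\begin{aligned}\sum_{t=1}^T\Delta_t&\le\frac{\bar\rho\Delta_0+\sum_{t=1}^T\min\{c_b\|d_t^\star\|^2,\,c_c\|p_t-d_t^\star\|^2\}+\mathcal E_T}{1-\bar\rho}\\ &\le\frac{\bar\rho\Delta_0+\min\{c_bV_T,\,c_cE_T\}+\mathcal E_T}{1-\bar\rho}=:\mathcal B_T,\end{aligned} \tag{8}$$

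*and $T^{-1}\sum_{t=1}^T\|\nabla_zf(x_t,\xi_t)\|^2\le2L_z\mathcal B_T/T$.*

The main theorem needs neither $\bar\rho<1$ nor a bound on $V_T$ or $E_T$.

**Assumption 4.3 (Outer regularity).** On $\mathcal X\times\mathbb R^{d_y}$, the map $z\mapsto\nabla_xf(x,z)$ is $L_{xz}$-Lipschitz, $F$ is differentiable, and $P_\lambda$ is $L_P$-smooth with $P_\lambda\ge P_{\inf}$.

The source paper assumes all of this, together with two further Lipschitz conditions, with constants $L_{xx}$ and $L_{zx}$, that we do not use. Choose $\vartheta>0$ with $r:=q_b(1+\vartheta)<1$, and put

$$A_\lambda=\frac{2\lambda^2L_{xz}^2}{\mu},\qquad C_\lambda=A_\lambda+2L_z,\qquad B=\frac{q_b(1+\vartheta^{-1})L_{xz}^2}{2\mu},\qquad \sigma=1-L_P\alpha.$$

**Theorem 4.4 (Joint convergence).** *Let Assumptions 4.1 and 4.3 hold, and suppose that*

$$\alpha^2C_\lambda B\le\sigma(1-r),\qquad \nu^2\le\sigma(1-\nu)^2. \tag{9}$$

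*For all $T\ge1$, the residuals $R_t:=\|\nabla P_\lambda(w_t)\|^2+\|\nabla_zf(x_t,\xi_t)\|^2$ satisfy*

$$\sum_{t=1}^TR_t\le\frac{2\,[P_\lambda(w_1)-P_{\inf}]}{\alpha}+\frac{C_\lambda(\Delta_1+\mathcal E_T)}{1-r}. \tag{10}$$

**Recovery of the original statement.** Conditions (26)–(27) of the source paper are

$$\alpha\le\frac1{2L_P},\qquad \alpha^2C_\lambda B\le\frac{1-r}{4},\qquad \phi_{\min}:=(1-\nu)\Big[1-\frac{L_P\alpha}{2}(1-\nu)\Big]\ge\frac12.$$

The first gives $\sigma\ge1/2$, so the second implies the first half of (9). The third is equivalent to the second half of (9), because $2\phi_{\min}-1=\sigma(1-\nu)^2-\nu^2$. With $\omega=\alpha C_\lambda/(1-r)$ and $\Psi_1=P_\lambda(w_1)+\omega\Delta_1$, the bound (10) becomes

$$\frac1T\sum_{t=1}^TR_t\le\frac{2[P_\lambda(w_1)-P_{\inf}]+\omega(\Delta_1+\mathcal E_T)}{\alpha T}\le\frac{2(\Psi_1-P_{\inf})+2\omega\mathcal E_T}{\alpha T}.$$

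The last expression is the source paper's bound (28). The middle one has half its coefficients on $\Delta_1$ and $\mathcal E_T$. Appendix A contains the complete proofs, and Table 1 compares the two arguments.

Table 1: Steps in the two proofs of Theorem 4.4.

| Step | Source paper | This paper |
|---|---|---|
| Distance to $\mathcal S(x)$ | Existence, finite length and convergence of a gradient flow | Minimizing a coercive function |
| Gradient error | Danskin-type lemma | Vanishing gradient at a minimum |
| Growth of the gap | Regularize $\sqrt G$, differentiate, integrate, pass to the limit | A Lipschitz difference evaluated at one point |
| Mixing | Maximizing a quadratic over a ball | Triangle inequality |
| Coupling | Lyapunov function and virtual terminal response | Substituting one sum into another |

## 5 CONCLUSION

We proved the convergence theorem for SUPRO by comparing consecutive lower-level problems at one nearest minimizer. That point controls both the error in the upper direction and the growth of the gap, and the rest is summation. As in the source paper, the guarantee concerns stationarity of a fixed penalty under exact evaluations.

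## A APPENDIX: THEORETICAL PROOFS

### A.1 LOWER-LEVEL GEOMETRY AND RESPONSE TRACKING

Fix $x\in\mathcal X$ and write $h=G(x,\cdot)$. Smoothness gives

$$0\le h(z-\eta\nabla h(z))\le h(z)-\eta(1-L_z\eta/2)\|\nabla h(z)\|^2.$$

Taking $\eta=1/L_z$ gives the first bound below. Taking $\eta=\eta_j$, applying (7) and iterating gives the second:

$$\|\nabla_zf(x,z)\|^2\le2L_zG(x,z),\qquad G\big(x,\mathsf{GD}^{K_j}_{x,\eta_j}(z)\big)\le q_jG(x,z). \tag{11}$$

**Lemma A.1 (A nearby minimizer).** *Under Assumption 4.1, $\frac\mu2\operatorname{dist}(z,\mathcal S(x))^2\le G(x,z)$ for all $x\in\mathcal X$ and $z\in\mathbb R^{d_y}$.*

*Proof.* Let $0<\gamma<\sqrt{\mu/2}$. The function $a\mapsto\sqrt{h(a)}+\gamma\|a-z\|$ is continuous and coercive, so it has a minimizer $u$. By the triangle inequality,

$$\sqrt{h(a)}\ge\sqrt{h(u)}-\gamma\|a-u\|\qquad\text{for all }a.$$

If $h(u)>0$, then $\sqrt h$ is differentiable at $u$, and its gradient there has norm at most $\gamma$. By (7), however, that norm is $\|\nabla h(u)\|/(2\sqrt{h(u)})\ge\sqrt{\mu/2}$. Hence $u\in\mathcal S(x)$. Comparing the values at $u$ and $z$ gives $\gamma\operatorname{dist}(z,\mathcal S(x))\le\gamma\|u-z\|\le\sqrt{h(z)}$. Let $\gamma\uparrow\sqrt{\mu/2}$. □

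The next proof follows the source paper's recursion and is not needed for Theorem 4.4.

*Proof of Theorem 4.2.* Set $p_t^b=0$ and $p_t^c=p_t$. Apply (11) and smoothness at the minimizer $z_t^\star$, and then Young's inequality and Lemma A.1. For $j\in\{b,c\}$ this gives

$$G(x_t,\xi_t^j)\le\frac{q_jL_z}{2}\big\|(\xi_{t-1}-z_{t-1}^\star)+(p_t^j-d_t^\star)\big\|^2\le\rho_j\Delta_{t-1}+c_j\|p_t^j-d_t^\star\|^2.$$

By (4), $\Delta_t\le\bar\rho\Delta_{t-1}+\min_jc_j\|p_t^j-d_t^\star\|^2+\epsilon_t$. Sum over $t$ and use $\sum_{t=1}^T\Delta_{t-1}\le\Delta_0+\sum_{t=1}^T\Delta_t$ to obtain the first bound in (8). Choosing the same $j$ in every term gives the second. The gradient bound follows from (11). □

### A.2 ONE-POINT COMPARISON AND COUPLED CONVERGENCE

**Lemma A.2 (One-point comparison).** *Under Assumptions 4.1 and 4.3, for all $x,x'\in\mathcal X$, $z\in\mathbb R^{d_y}$ and $\vartheta>0$,*

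$$\|\nabla_xG(x,z)\|^2\le\frac{2L_{xz}^2}{\mu}\,G(x,z), \tag{12}$$

$$G(x',z)\le(1+\vartheta)\,G(x,z)+(1+\vartheta^{-1})\frac{L_{xz}^2}{2\mu}\|x'-x\|^2. \tag{13}$$

*Proof.* Let $u$ be a point of the closed set $\mathcal S(x)$ nearest to $z$. By Lemma A.1, $\frac\mu2\|z-u\|^2\le G(x,z)$.

The function $G=(P_\lambda-F)/\lambda$ is differentiable and nonnegative on an open set, and it vanishes at $(x,u)$. Both blocks of $\nabla G(x,u)$ are therefore zero. Since $v$ cancels in $G(\cdot,z)-G(\cdot,u)$,

$$\|\nabla_xG(x,z)\|=\|\nabla_xf(x,z)-\nabla_xf(x,u)\|\le L_{xz}\|z-u\|,$$

which proves (12).

Now put $D=G(x',\cdot)-G(x,\cdot)$ and $\delta=L_{xz}\|x'-x\|$. For any $a,a'$, the number $D(a)-D(a')$ is the increment of $f(\cdot,a)-f(\cdot,a')$ from $x$ to $x'$. That function has gradient norm at most $L_{xz}\|a-a'\|$ on the convex set $\mathcal X$, so $D$ is $\delta$-Lipschitz. Because $G(x,\cdot)$ and its gradient vanish at $u$, the PL inequality at $(x',u)$ reads

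$$D(u)\le\frac{\|\nabla D(u)\|^2}{2\mu}\le\frac{\delta^2}{2\mu}.$$

The Lipschitz bound and Young's inequality now give

$$D(z)\le\frac{\delta^2}{2\mu}+\delta\|z-u\|\le(1+\vartheta^{-1})\frac{\delta^2}{2\mu}+\vartheta\,\frac\mu2\|z-u\|^2.$$

The last term is at most $\vartheta G(x,z)$, which proves (13). □

*Proof of Theorem 4.4.* Write $g_t=\nabla P_\lambda(w_t)$ and $s_t=(w_t-w_{t+1})/\alpha$, with superscripts $x,y$ for their blocks. Put $M=\sum_{t=1}^T\|s_t^x\|^2$.

*The descent sum.* Smoothness gives $P_\lambda(w_{t+1})\le P_\lambda(w_t)-\alpha\langle g_t,s_t\rangle+\frac12L_P\alpha^2\|s_t\|^2$. Since $2\langle g_t,s_t\rangle=\|g_t\|^2+\|s_t\|^2-\|s_t-g_t\|^2$, this is

$$\|g_t\|^2+\sigma\|s_t\|^2\le\frac2\alpha\big[P_\lambda(w_t)-P_\lambda(w_{t+1})\big]+\|s_t-g_t\|^2. \tag{14}$$

By (5), $s_t^x-g_t^x=-\lambda\nabla_xG(x_t,\xi_t)$, so (12) gives $\|s_t^x-g_t^x\|^2\le A_\lambda\Delta_t$. By (6), $\|s_t^y-g_t^y\|\le\nu\|g_t^y\|$, and hence $\|s_t^y\|\ge(1-\nu)\|g_t^y\|$. The second condition in (9) then gives $\|s_t^y-g_t^y\|^2\le\sigma\|s_t^y\|^2$, so the left side of (14) absorbs the mixing error. Add the bound $\|\nabla_zf(x_t,\xi_t)\|^2\le2L_z\Delta_t$ from (11) and sum over $t$:

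$$\sum_{t=1}^TR_t+\sigma M\le\frac2\alpha\big[P_\lambda(w_1)-P_{\inf}\big]+C_\lambda\sum_{t=1}^T\Delta_t. \tag{15}$$

*The tracking sum.* For $1\le t<T$, the safeguard (4), the contraction in (11) and the comparison (13) give

$$\Delta_{t+1}\le q_bG(x_{t+1},\xi_t)+\epsilon_{t+1}\le r\Delta_t+B\alpha^2\|s_t^x\|^2+\epsilon_{t+1}.$$

Sum these inequalities, add $\Delta_1$, and extend the nonnegative sums on the right to the range $1\le t\le T$. This yields

$$(1-r)\sum_{t=1}^T\Delta_t\le\Delta_1+\mathcal E_T+B\alpha^2M. \tag{16}$$

Substitute (16) into (15). The coefficient of $M$ on the right is $\alpha^2C_\lambda B/(1-r)$, which is at most $\sigma$ by (9). Dropping the terms in $M$ leaves (10). □

**Discussion of assumptions and constants.** The proof of Theorem 4.4 invokes the PL inequality only for $f(x_1,\cdot),\dots,f(x_T,\cdot)$, whereas integrating the gap uses it along every segment $[x_t,x_{t+1}]$. The constants in Lemma A.2 cannot be improved. For the scalar function $f(x,z)=\frac\mu2(z-L_{xz}x/\mu)^2$, equality holds everywhere in (12), and it holds in (13) at $x=0$, $x'=-1$, $z=L_{xz}/(\vartheta\mu)$.
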